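# Sufficient Ensemble Size for Singular Covariance Matrices: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular $d\times d$ covariance matrix can be regularized, and approximately inverted, by averaging over random projections. Kabán showed that $\mathcal O(d)$ projections suffice for the inverse approximator when the rank is at least logarithmic in the dimension of the null space. We give a short, self-contained proof, which truncates one scalar weight and applies a Chernoff bound on a net of the sphere. It also improves the ensemble size for relative error $\epsilon$ from $d/\epsilon^{2+2/\eta}$ to $d/\epsilon^2$. The same argument handles the covariance approximator. There we show that the published linear bound is false for fixed rank, and we prove a corrected bound of the right order in $d$.

*Keywords:* Singular covariance; precision matrix; random projections; Monte Carlo error; truncation.

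*Mathematics Subject Classification:* 60B20, 15B52, 68T99

## 1. Introduction

A covariance matrix estimated from fewer observations than features has no inverse. Marzetta, Tucci and Simon [7] proposed to compress such a matrix to a random low-dimensional subspace, invert it there if required, map the result back, and average. Finite averages of this kind are used in classification [3] and in optimization [6], so it matters how many terms they need.

Let $M$ be a non-random $d\times d$ positive semi-definite matrix of rank $\rho<d$, with non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_\rho$. Let $1\le k<\rho-1$, and write

$$\kappa=\lambda_1/\lambda_\rho,\qquad \bar\rho=d-\rho,\qquad \nu=\rho-k+1 .$$

Let $R,R_1,\dots,R_m$ be independent $k\times d$ matrices with i.i.d. $\mathcal N(0,\sigma^2)$ entries. The covariance approximator (sign $+$), the inverse covariance approximator (sign $-$) and their ensemble versions are

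$$\mathrm{cov}^\pm_k(M)=\mathrm E\big[R^T(RMR^T)^{\pm1}R\big],\qquad 
\widehat{\mathrm{cov}}{}^\pm_k(M)=\frac1m\sum_{i=1}^m R_i^T(R_iMR_i^T)^{\pm1}R_i .$$

We study the relative Monte Carlo error in spectral norm,

$$\mathrm{err}^\pm=\frac{\mathrm E\,\|\widehat{\mathrm{cov}}{}^\pm_k(M)-\mathrm{cov}^\pm_k(M)\|}{\|\mathrm{cov}^\pm_k(M)\|}.$$

This does not depend on $\sigma$, so we take $\sigma=1$. We write $|x|$ for the Euclidean norm of a vector and $\|w\|_p=(\mathrm E|w|^p)^{1/p}$ for a scalar random variable.

### 1.1. *Context and Summary of Main Results*

Kabán [5], extending [4], states two theorems. In both, $k$ is fixed and $\kappa$ is bounded; the constants may depend on these, but not on $d$.

- **Inverse covariance** [5, Theorem 5.1]. For each $\eta>0$ there are $a,C_2>0$ such that, for $\epsilon\in(0,1)$,
$$\nu>a\log\bar\rho+a\quad\text{and}\quad m\ge C_2\,d/\epsilon^{2+2/\eta}\qquad\Longrightarrow\qquad \mathrm{err}^-\le\epsilon. \tag{1.1}$$
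- **Covariance** [5, Theorem 4.1]. For fixed $\rho$ and each $\eta>0$ there is $C_1>0$ such that, for $\epsilon\in(0,1)$,
$$m\ge C_1\,d/\epsilon^{2+2/\eta}\qquad\Longrightarrow\qquad \mathrm{err}^+\le\epsilon. \tag{1.2}$$

The only earlier proofs we know of are those in [4,5]. They rest on Youssef's theorem on sums of random positive semi-definite matrices [11], which is proved by the randomized barrier method of Srivastava and Vershynin [8]. That theorem requires a tail bound for the compression of a summand to every subspace. To obtain it, [5] puts the summand in isotropic position, splits it into blocks, and uses the matrix-variate T distribution, Paouris' inequality and a separate analytic estimate. Sharp bounds for general heavy-tailed sample covariances are also available [9], through a substantial chaining and sparsification argument.

None of this machinery is needed here. Each summand has the form $R^TAR$ with $A$ positive definite, and

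$$x^TR^TARx\le \mathrm{Tr}(A)\,|Rx|^2 .$$

For a unit vector $x$, the factor $|Rx|^2$ is $\chi^2_k$. The heavy tail therefore sits in the single scalar $\mathrm{Tr}(A)$, which is the same in all directions, and one truncation removes it. This gives the following results.

- Statement (1.1) holds with $a=16$ and with $\epsilon^2$ in place of $\epsilon^{2+2/\eta}$ (Theorem 5.1). The complete proof consists of Sections 2, 3 and 5.
- For the covariance approximator, $m$ of order $d/\epsilon^2+d\log d/(\rho\epsilon)$ suffices (Theorem 4.1). In particular, the implication in (1.2) holds when $\rho$ is at least of order $\log d$.
- For fixed $\rho$, statement (1.2) is false, and order $d\log d$ is necessary (Proposition 6.1). This is why we prove it only in corrected form.

The ingredients are classical. A Chernoff bound on a net is the standard treatment of sub-Gaussian sample covariances [10], and truncation in covariance estimation goes back at least to Bourgain [1]. The closest precedent is the truncated spectral initialization of Chen and Candès [2, Section 2.2] in phase retrieval. It concerns the analogue of $\widehat{\mathrm{cov}}{}^+_k$ with $k=\rho=1$. They observe that the heaviest term spoils the average, and they discard the terms of large weight. Our lower bound uses the same obstruction. In our upper bound, truncation occurs only in the analysis, and the estimator is unchanged.

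## 2. Tools

### 2.1. *Three standard facts*

**Nets** (see [10]). There is a set $\mathcal S$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that every symmetric matrix $H$ satisfies

$$\|H\|\le2\max_{x\in\mathcal S}|x^THx|. \tag{2.1}$$

Indeed, take a maximal $\frac14$-separated subset of the sphere. Comparing volumes bounds its size, and (2.1) follows from $|x^THx-y^THy|\le2|x-y|\,\|H\|$ for unit $x,y$.

**Chi-square variables.** By Bernoulli's inequality,

$$\mathrm E\exp\big(\chi^2_n/(3n)\big)=\big(1-\tfrac2{3n}\big)^{-n/2}\le\sqrt3. \tag{2.2}$$

For an integer $p\ge1$, with $2p<n$ in the second formula,

$$\mathrm E(\chi^2_n)^p=n(n+2)\cdots(n+2p-2),\qquad \mathrm E(\chi^2_n)^{-p}=\frac1{(n-2)(n-4)\cdots(n-2p)}. \tag{2.3}$$

**Gram matrices.** If $P$ is a $k\times\rho$ standard Gaussian matrix, then

$$(PP^T)_{jj}\sim\chi^2_\rho,\qquad \big((PP^T)^{-1}\big)_{jj}\sim1/\chi^2_\nu. \tag{2.4}$$

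The second entry is the reciprocal of the squared distance from row $j$ to the span of the other $k-1$ rows, which gives its law.

### 2.2. *Averages of matrices controlled by a scalar weight*

The next lemma assumes no independence between $X$ and $w$.

**Lemma 2.1.** *Let $X$ be a random $d\times d$ positive semi-definite matrix. Let $w>0$ be a random variable such that $\|w\|_p<\infty$ for some $p\ge4$, and*

$$\mathrm E\exp(x^TXx/w)\le2\quad\text{for every unit vector }x. \tag{2.5}$$

*Then independent copies $X_1,\dots,X_m$ of $X$ satisfy*

$$\mathrm E\Big\|\frac1m\sum_{i=1}^mX_i-\mathrm EX\Big\|\le35\left(\|w\|_4\sqrt{\frac dm}+\|w\|_p\,\frac dm\,m^{2/p}\right).$$

**Proof.** Put $b=\|w\|_4\sqrt{m/d}+\|w\|_p\,m^{2/p}$, so that the claimed bound is $35bd/m$. Write $q_x=x^TXx/w$ and $Y=X\mathbf 1_{\{w\le b\}}$. Define $Y_i$ in the same way from independent copies $(X_i,w_i)$ of $(X,w)$.

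*Small weights.* Fix a unit vector $x$ and let $y=x^TYx/(4b)$. Then $0\le y\le\min\{1,w/b\}\,q_x/4$. Using $t^2\le e^t$ for $t\ge0$, and then Cauchy–Schwarz and (2.5),

$$\mathrm E[y^2e^y]\le\mathrm E\big[(w/b)^2e^{q_x/2}\big]\le\sqrt2\,(\|w\|_4/b)^2\le 2d/m .$$

Taylor's inequality $e^{\pm y}\le1\pm y+\frac12y^2e^y$ now gives $\mathrm Ee^{\pm y}\le\exp(\pm\mathrm Ey+d/m)$. By independence, $H=\sum_i(Y_i-\mathrm EY)$ satisfies $\mathrm E\,e^{\pm x^THx/(4b)}\le e^d$. By Jensen's inequality and (2.1),

$$\exp\frac{\mathrm E\|H\|}{8b}\le\sum_{x\in\mathcal S}\mathrm E\Big[e^{x^THx/(4b)}+e^{-x^THx/(4b)}\Big]\le2\cdot9^de^d\le e^{4d}.$$

So $\mathrm E\|H\|\le32bd$, and the triangle inequality yields

$$\mathrm E\Big\|\frac1m\sum_{i=1}^mX_i-\mathrm EX\Big\|\le\frac{32bd}m+2\,\mathrm E\big[\|X\|\mathbf 1_{\{w>b\}}\big]. \tag{2.6}$$

*Large weights.* We have $\|X\|\le\mathrm{Tr}(X)=w\sum_{j}q_{e_j}$, where $e_1,\dots,e_d$ is the standard basis. Also $\mathrm Eq_x^2\le2(\mathrm Ee^{q_x}-1)\le2$. Hence, by Cauchy–Schwarz,

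$$\mathrm E\big[\|X\|\mathbf 1_{\{w>b\}}\big]\le b\sum_{j=1}^d\mathrm E\big[(w/b)^{p/2}q_{e_j}\big]\le\sqrt2\,bd\,(\|w\|_p/b)^{p/2}\le\frac{\sqrt2\,bd}m .$$

Since $32+2\sqrt2<35$, the lemma follows. □

## 3. Reductions for $\widehat{\mathrm{cov}}{}^\pm_k$

From now on let

$$A=(RMR^T)^{\pm1},\qquad X=R^TAR,\qquad w=3k\,\mathrm{Tr}(A),$$

so that $\mathrm EX=\mathrm{cov}_k^\pm(M)$.

**Lemma 3.1.** *The pair $(X,w)$ satisfies (2.5). For every integer $p\ge1$,*

$$\frac{\|w\|_p}{\|\mathrm EX\|}\le\begin{cases}3k\kappa\,(1+2p/\rho)&\text{for the sign }+,\\ 6k\kappa&\text{for the sign }-,\text{ provided }p\le\nu/4.\end{cases}$$

**Proof.** For a unit vector $x$ we have $x^TXx/w\le|Rx|^2/(3k)$, so (2.2) gives (2.5).

Take a unit vector $v\in\ker M$. The standard Gaussian vector $Rv$ is independent of $RM^{1/2}$, and hence of $A$. Therefore

$$\|\mathrm EX\|\ge\mathrm E\big[(Rv)^TA(Rv)\big]=\mathrm E\,\mathrm{Tr}(A). \tag{3.1}$$

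Let $P=RL$, where the columns of $L$ are an orthonormal basis of the range of $M$. Then $P$ is a $k\times\rho$ standard Gaussian matrix, and $\lambda_\rho PP^T\preceq RMR^T\preceq\lambda_1PP^T$. Summing the $k$ diagonal entries, we get from (2.3), (2.4) and Minkowski's inequality

$$\text{sign }+:\qquad\mathrm E\,\mathrm{Tr}(A)\ge k\rho\lambda_\rho,\qquad\|\mathrm{Tr}(A)\|_p\le k(\rho+2p)\lambda_1, \tag{3.2}$$

$$\text{sign }-:\qquad\mathrm E\,\mathrm{Tr}(A)\ge\frac k{\nu\lambda_1},\qquad\|\mathrm{Tr}(A)\|_p\le\frac k{(\nu-2p)\lambda_\rho}\le\frac{2k}{\nu\lambda_\rho}. \tag{3.3}$$

Taking ratios completes the proof. □

## 4. Main Result for $\widehat{\mathrm{cov}}{}^+_k$

**Theorem 4.1 (Sufficient ensemble size for $\widehat{\mathrm{cov}}{}^+_k$).** *There is an absolute constant $C\ge1$ such that, for all $m\ge d$,*

$$\mathrm{err}^+\le Ck\kappa\left(\sqrt{\frac dm}+\frac{d\log d}{\rho m}\right).$$

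*In particular, if $\rho\ge a\log d$ for some $a>0$ and $\epsilon\in(0,1)$, then $m\ge\big(C(1+1/a)k\kappa\big)^2d/\epsilon^2$ ensures $\mathrm{err}^+\le\epsilon$.*

**Proof.** Take $p=4+\lfloor\log m\rfloor$, so that $m^{2/p}\le e^2$. Since $\rho\ge3$, Lemmas 2.1 and 3.1 give

$$\mathrm{err}^+\le105\,k\kappa\left[4\sqrt{\frac dm}+e^2\Big(4+\frac{2\log m}\rho\Big)\frac dm\right].$$

Now use $d/m\le\sqrt{d/m}$ and $\log m\le\log d+\sqrt{m/d}$. □

## 5. Main Result for $\widehat{\mathrm{cov}}{}^-_k$

**Theorem 5.1 (Sufficient ensemble size for $\widehat{\mathrm{cov}}{}^-_k$).** *Let $a>0$ and suppose that $\nu\ge\max\{16,\ a\log\bar\rho\}$. Put $K=2000\,e^{10/a}k^{3/2}\kappa$. Then, for all $m\ge d$,*

$$\mathrm{err}^-\le K\sqrt{d/m}.$$

*In particular, for $\epsilon\in(0,1)$, any ensemble of size $m\ge K^2d/\epsilon^2$ satisfies*

$$\mathrm E\,\|\widehat{\mathrm{cov}}{}^-_k(M)-\mathrm{cov}^-_k(M)\|\le\epsilon\,\|\mathrm{cov}^-_k(M)\|.$$

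**Proof.** Take $p=\lfloor\nu/4\rfloor$, so that $p\ge4$ and $p\ge\nu/5$. For $m\ge d$ we have $(d/m)\,m^{2/p}\le d^{2/p}\sqrt{d/m}$. Lemmas 2.1 and 3.1 therefore give

$$\mathrm{err}^-\le210\,k\kappa\,(1+d^{2/p})\sqrt{d/m}.$$

Since $\rho=k+\nu-1\le k\nu$, we have $d=\rho+\bar\rho\le2k\nu\bar\rho$. Also $\nu^{10/\nu}\le16^{10/16}=\sqrt{32}$. Hence

$$d^{2/p}\le(2k)^{1/2}\,\nu^{10/\nu}\,\bar\rho^{\,10/\nu}\le8\sqrt k\,e^{10/a},$$

and $210\cdot9<2000$ finishes the proof. □

To recover (1.1), take $a=16$ and $C_2=K^2$. The condition $\nu>16\log\bar\rho+16$ implies our hypothesis, and $\epsilon^{-2-2/\eta}\ge\epsilon^{-2}$ for every $\eta>0$.

As in [5], the constant depends on $k$. The Appendix shows that a finer choice of weight removes this dependence.

## 6. Necessity of the logarithmic rank

The lower bounds in this section are not used in the proofs above. They show that neither approximator admits a linear ensemble size when the rank is sub-logarithmic.

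**Proposition 6.1.** *For all $m\ge1$, assuming $\nu\ge8$ in the second inequality,*

$$1+\mathrm{err}^+\ge\frac{2\bar\rho\,\log(m+1)}{3k^2\kappa\rho\,m},\qquad\qquad 1+\mathrm{err}^-\ge\frac{\bar\rho\,m^{2/\nu}}{21k^2\kappa\,m}.$$

**Proof.** Form $A_i$, $X_i$ and $P_i$ from $R_i$ as in Section 3. Let $S_i=R_iL'$, where the columns of $L'$ are an orthonormal basis of $\ker M$. If $u_i$ is a leading unit eigenvector of $A_i$, then

$$\Big\|\sum_jX_j\Big\|\ge\|X_i\|\ge\|A_i\|\,|R_i^Tu_i|^2\ge\|A_i\|\,|S_i^Tu_i|^2 .$$

Condition on $A_1,\dots,A_m$ and choose $i$ to maximize $\|A_i\|$. The last factor is then $\chi^2_{\bar\rho}$, with mean $\bar\rho$. On the other hand, $x^TXx\le\mathrm{Tr}(A)|Rx|^2$ and Cauchy–Schwarz give $\|\mathrm EX\|\le\sqrt3\,k\,\|\mathrm{Tr}(A)\|_2$. By the triangle inequality,

$$1+\mathrm{err}^\pm\ge\frac{\bar\rho\;\mathrm E\max_i\|A_i\|}{\sqrt3\,km\,\|\mathrm{Tr}(A)\|_2}. \tag{6.1}$$

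*Sign $+$.* By (2.3) and (2.4), $\|\mathrm{Tr}(A)\|_2\le\sqrt3\,k\rho\lambda_1$. Keeping two entries of the first row of $P_i$ shows that $\|A_i\|\ge\lambda_\rho\xi_i$ with independent $\xi_i\sim\chi^2_2$. These are exponential with mean 2, so $\mathrm E\max_i\xi_i=2\sum_{j\le m}1/j\ge2\log(m+1)$. Substituting in (6.1) gives the first inequality.

*Sign $-$.* By (3.3), $\|\mathrm{Tr}(A)\|_2\le2k/(\nu\lambda_\rho)$. By (2.4), $\|A_i\|\ge1/(\lambda_1\xi_i)$ with independent $\xi_i\sim\chi^2_\nu$. For $0<t\le1$, rescaling the density and applying Markov's inequality give

$$\Pr\{\chi^2_\nu\le2\nu t\}\ge t^{\nu/2}\Pr\{\chi^2_\nu\le2\nu\}\ge t^{\nu/2}/2 .$$

With $t=m^{-2/\nu}$, it follows that $\min_i\xi_i\le2\nu t$ with probability at least $1-e^{-1/2}>1/3$. Thus $\mathrm E\max_i\|A_i\|\ge m^{2/\nu}/(6\nu\lambda_1)$. Substitute in (6.1) and use $12\sqrt3<21$. □

Now fix $k$, keep $\kappa$ bounded, and take $m=\lceil cd\rceil$ for any constant $c>0$. If $d\to\infty$ with $\rho=o(\log d)$, both lower bounds tend to infinity. For example, $k=1$ and $M=\mathrm{diag}(1,1,1,0,\dots,0)$ contradict (1.2). For fixed $k,\rho,\kappa$ and $\epsilon\in(0,1)$, the first inequality forces $m$ to be at least of order $d\log d$, which matches Theorem 4.1.

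**Remark 6.1.** The step that fails in [5] is in the proof of its Lemma 4.1, where a product of independent log-concave variables is taken to be log-concave. The resulting estimate [5, eq. (4.12)] reads $\Pr\{\chi^2_k\chi^2_r\ge kt\}\le e^{-\sqrt t/c}$ for $t\ge c^2r$, with independent factors. At $t=c^2r$ and $r\to\infty$, the left side tends to $\Pr\{\chi^2_k\ge kc^2\}>0$, while the right side tends to zero. The linear growth seen in the experiments of [5] agrees with our Theorem 4.1, because they use $\rho=50$, which exceeds $\log d$ at any practical dimension.

## 7. Conclusions and future work

One truncation lemma and the moments of a chi-square variable control the Monte Carlo error of both approximators. For fixed $k$ and bounded $\kappa$, an ensemble of size $\mathcal O(d/\epsilon^2)$ suffices once the rank is at least of order $\log d$, and this order of the rank cannot be lowered.

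Lemma 2.1 makes no Gaussian assumption. Extending Theorem 5.1 to other projections would require analogues of (3.1) and (3.3), chiefly bounds on the negative moments of $RMR^T$.

## Appendix

The following refinement is not needed for (1.1).

**Proposition A.1.** *Theorem 5.1 also holds with $K=2000\,e^{5/a}\kappa$, which does not depend on $k$.*

**Proof.** Scale $M$ so that $\lambda_\rho=1$, and work in an orthonormal eigenbasis of $M$. Write $R=[P\ \ S]$, where $P$ acts on the range of $M$ and $S$ on its kernel. Put $B=(PP^T)^{-1}$ and $\tau=\mathrm{Tr}(B)$, so that $X\preceq R^TBR$. In place of the weight of Section 3, use

$$w=6(k/\rho+\tau).$$

We first check (2.5). Write a unit vector as $x=(\alpha u,\beta v)$ with $u,v$ unit vectors and $\alpha^2+\beta^2=1$. By Cauchy–Schwarz,

$$x^TXx\le\xi+\zeta,\qquad\xi=u^TP^TBPu,\qquad\zeta=(Sv)^TB(Sv).$$

The matrix $P^TBP$ projects onto a uniformly random $k$-dimensional subspace of $\mathbb R^\rho$. So the product of $\xi$ with an independent $\chi^2_\rho$ variable is $\chi^2_k$, and Jensen's inequality with (2.2) gives $\mathrm Ee^{\rho\xi/(3k)}\le\sqrt3$. Given $P$, the ratio $\zeta/\tau$ is a convex combination of $\chi^2_1$ variables, so likewise $\mathrm Ee^{\zeta/(3\tau)}\le\sqrt3$. Since $x^TXx/w$ is at most the average of these two exponents, (2.5) follows by convexity.

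Let $p=\lfloor\nu/4\rfloor$ and $n=\nu\bar\rho$. By (3.1) and (3.3), the latter also applied with $M$ replaced by the projection onto its range,

$$\|w\|_p\le18k/\nu\le18\kappa\,\|\mathrm EX\|.$$

Moreover, $\|X\|\le\|B^{1/2}RR^TB^{1/2}\|\le1+\mathrm{Tr}(S^TBS)$. As $\rho\le k\nu$, this gives

$$\mathrm E\big[\|X\|\ \big|\ P\big]\le1+\bar\rho\tau\le nw .$$

The derivation of (2.6) used only that $b\ge\|w\|_4\sqrt{m/d}$, so we may take $b=\|w\|_p\,n^{1/p}\sqrt{m/d}$ there. Since $w$ is a function of $P$ and $m\ge d$,

$$\mathrm E\big[\|X\|\mathbf 1_{\{w>b\}}\big]\le n\,\mathrm E\big[w\mathbf 1_{\{w>b\}}\big]\le nb\,(\|w\|_p/b)^p=b\,(d/m)^{p/2}\le bd/m .$$

Hence $\mathrm{err}^-\le34\cdot18\,\kappa\,n^{1/p}\sqrt{d/m}$. Finally, $n^{1/p}\le(\nu\bar\rho)^{5/\nu}\le3e^{5/a}$ and $34\cdot18\cdot3<2000$. □
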